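# Four Perturbations Suffice: Sharp Khintchine Inequalities for the Normalized Rademacher Step of FZOO

Claude

*Autonomous unpublished manuscript*

## Abstract

The zeroth-order optimizer FZOO probes the loss along $N$ random sign vectors and normalizes the resulting step. For unnormalized steps, signs are known to have lower variance than Gaussian perturbations. Are they still as good after normalization? We show that, in high dimension and for the worst-case gradient, this holds **exactly when $N\ge4$**. From four perturbations on, the expected cosine between FZOO's estimate and the gradient is asymptotically minimax optimal among all rules with the same number of forward passes, including adaptive ones. With three or fewer it is not.

The result rests on a sharp Khintchine inequality. For an $N\times d$ sign matrix $U$, we determine the best constant in $\mathbb E\|Ux\|\ge\kappa_N\|x\|$ for every $N$. Szarek's two-coordinate extremizer for $N=1$ persists for $N=2,3$, and the constant is Gaussian for $N\ge4$. We also prove that every orthogonal projection of rank at least five gives a random sign vector at least the expected length that it gives a Gaussian vector. This yields the sharp lower bound on the mean of FZOO's normalizer for $N\ge6$.

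## 1 Introduction

Zeroth-order (ZO) methods fine-tune language models using forward passes only [14]. FZOO, introduced by Dang et al. [5], changes the classical Gaussian estimator in two ways. It uses a batch of $N$ Rademacher perturbations, typically $N=8$, and it divides the estimate by the standard deviation of the observed losses. Its authors interpret the result as normalized-SGD by comparing second moments.

Second moments favor signs over Gaussians. However, the progress of a normalized step is a *first* moment, namely the expected length of the vector of directional derivatives. Signs can cancel exactly, and with one perturbation this costs up to 11% of the Gaussian progress. **How many perturbations does it take before signs are as good as Gaussians for every gradient?**

The answer is **four**. Our contributions are:

1. We determine the best constant in the $L_1$ Khintchine inequality for sign matrices with any number of rows (Theorem 3.2).
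2. We prove a Gaussian lower bound for all projections of rank at least five (Theorem 3.3). It gives the sharp first-moment bound for FZOO's normalizer (Proposition 3.4).
3. We show that FZOO's direction is asymptotically minimax optimal if and only if $N\ge4$ (Theorem 3.6).
4. We derive a convergence guarantee for fixed $N$, with the sharp descent coefficient, when the estimate and the normalizer use the same baseline (Theorem 3.8).

## 2 Related Works

**Normalized zeroth-order optimizers.** The variance advantage of signs is classical [8, 17]. Dang et al. [5] compute the second moment of the normalizer. Ye and Luo [22] show that it is within constant factors of the scaled gradient norm with probability $1-\delta$ when $N=\Omega(\log(1/\delta))$. They deduce rates under a smoothness condition more general than ours. Kaya and Hashemi [9] bound the bias caused by standardization by $O(1/N)$. These estimates do not decide which perturbation law is better at a given $N$.

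**Sharp Khintchine inequalities.** Szarek [18] proved $\mathbb E|\langle u,x\rangle|\ge\|x\|/\sqrt2$ for a random sign vector $u$. Haagerup [7] treated all moments and found a change of extremizer as the exponent varies. Recent work gives a short proof of Szarek's inequality [20] and its optimal stability [21]. The vector-valued theorem of Latała and Oleszkiewicz [13] gives $\sqrt{N/2}$ in our problem, and interpolation with the fourth moment gives $N/\sqrt{N+2}$. Both are below the Gaussian value for every $N$. Sharp results for rotationally invariant summands [2, 10] do not apply to signs. For sign matrices and projections, Gaussian comparisons are known for moments of order at least three [1, 16], where they go in the opposite direction. We know of no earlier sharp first-moment bound in rank above one.

**Proof techniques.** Our reduction combines Haagerup's Fourier method [7] with Ball's use of the Brascamp–Lieb inequality for sections of the cube [3]. Lemma A.2 is a single-crossing argument in the spirit of Nazarov and Podkorytov [15]. Dominant coordinates are handled with the energy distance [19]. The main new work is the family of integral inequalities in Appendix A.2.

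## 3 Methods

We fix notation in Section 3.1 and state the inequalities in Section 3.2. We then apply them to the direction of FZOO (Section 3.3) and to convergence (Section 3.4). All proofs are in Appendix A.

### 3.1 Preliminaries

Throughout, the loss $L(\theta)$ and the mini-batch losses $L(\theta;\mathcal B)$ have $\mathcal L$-Lipschitz gradients on $\mathbb R^d$. Let $U$ be an $N\times d$ matrix of independent uniform signs, with rows $u_i$. Put $l_0=L(\theta_t;\mathcal B_t)$ and $l_i=L(\theta_t+\epsilon u_i;\mathcal B_t)$. Write $x=\nabla L(\theta_t;\mathcal B_t)$. The finite differences $r=((l_i-l_0)/\epsilon)_{i\le N}$ satisfy

$$r=Ux+\alpha,\qquad \|\alpha\|\le\tfrac12\sqrt N\,\mathcal L\epsilon d.\tag{1}$$

Let $P_0=I-\frac1N\mathbf 1\mathbf 1^\top$. The update in Section 3.2 of [5] is

$$\theta_{t+1}=\theta_t-\eta_t\frac{g_t}{\sigma_t},\qquad g_t=\frac{U^\top r}{N},\qquad \sigma_t=\frac{\epsilon\|P_0r\|}{\sqrt{N-1}}.$$

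Its direction is determined by $g_t$, which is also defined for $N=1$. Cosines with the zero vector, and normalizations of it, are taken to be zero.

**Definition 3.1 (Alignment).** A *direction rule* observes $l_0$ and the loss at $N$ further points, which may be chosen randomly and adaptively. It then outputs a vector $w$. Its *alignment* is $\inf_{x\ne0}\mathbb E\cos(w,x)$ over the linear losses $\langle x,\theta-\theta_t\rangle$. Let $A_{N,d}$ be the alignment of $g_t$, and let $A^*_{N,d}$ be the supremum over all rules.

Our results involve the constants

$$\gamma_k=\sqrt2\,\frac{\Gamma(\frac{k+1}2)}{\Gamma(\frac k2)},\qquad b_k=2^{-k}\sum_{j=0}^k\binom kj\sqrt{2j},\qquad \kappa_k=\min(b_k,\gamma_k).$$

Here $\gamma_k$ is the mean length of a standard Gaussian vector in $\mathbb R^k$.

### 3.2 Sharp Khintchine Inequalities

**Theorem 3.2 (Sign matrices).** *For all $N,d\ge1$ and $x\in\mathbb R^d$,*

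$$\mathbb E\|Ux\|\ge\kappa_N\|x\|,$$

*and no larger constant works for all $d$.*

- *For $N\le3$ we have $\kappa_N=b_N<\gamma_N$, with equality at $x=(1,1,0,\dots,0)$.*
- *For $N\ge4$ we have $\kappa_N=\gamma_N$, approached by $x=(1,\dots,1)$ as $d\to\infty$.*

A Gaussian matrix gives exactly $\gamma_N\|x\|$. Thus, for $N\ge4$, signs do at least as well in every dimension and for every $x$.

The centering in $\sigma_t$ makes the coordinates dependent, so we need a more general statement.

**Theorem 3.3 (Projections).** *Let $v_1,\dots,v_n\in\mathbb R^k$ satisfy $\sum_jv_jv_j^\top=I_k$, and let $\xi_1,\dots,\xi_n$ be independent uniform signs.*

*(a) If $k\ge5$, then $\mathbb E\|\sum_j\xi_jv_j\|\ge\gamma_k$. Equivalently, $\mathbb E\|P\xi\|\ge\gamma_k$ for every orthogonal projection $P$ of rank $k$.*

*(b) For any $k$, if all $\|v_j\|^2\le1/2$, then $\mathbb E\|\sum_j\xi_jv_j\|\ge\kappa_k$.*

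**Proposition 3.4 (The normalizer).** *For $N\ge6$, conditionally on $\theta_t$ and $\mathcal B_t$,*

$$\mathbb E\sigma_t\ge\frac{\gamma_{N-1}}{\sqrt{N-1}}\,\epsilon\|x\|-\mathcal L\epsilon^2d.$$

*The leading constant is the best one valid for all $d$.*

**Remark 3.5.** By Theorem 3.2, part (a) fails for $k\le3$. For $k=4$ we prove it under the hypothesis of (b) and for sums of the form $Ux$. General projections of rank four remain open.

#### 3.2.1 Motivation for the Threshold

Two effects compete. Near the origin, the characteristic function of a Rademacher sum lies below the Gaussian one, which increases the mean length. Far from the origin it can return to $1$, which reflects exact cancellations and decreases the mean length. The returns receive less weight as the number of rows grows. The proof bounds how both effects vary with the size of the coefficients. For coefficients carrying at most half of the variance, this reduces the comparison to the sign of $b_N-\gamma_N$.

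### 3.3 Optimality of the FZOO Direction

**Theorem 3.6 (Four perturbations suffice).** *Let $d\ge N$. Then $A^*_{N,d}=\gamma_N/\gamma_d$. Conditionally on $\theta_t$ and $\mathcal B_t$, if $x\ne0$, then*

$$\sqrt d\;\mathbb E\cos(g_t,x)\ge\kappa_N-\frac{N^{3/2}}{\sqrt d}-\frac{\sqrt N\,\mathcal L\epsilon d}{\|x\|}.$$

*Moreover,*

$$\lim_{d\to\infty}\frac{A_{N,d}}{A^*_{N,d}}=\frac{\kappa_N}{\gamma_N},$$

*which equals $1$ if and only if $N\ge4$.*

The value of $A^*_{N,d}$ comes from a standard Gaussian argument. The new point is that independent signs attain it asymptotically, with no assumption that the gradient is spread over many coordinates.

### 3.4 Convergence Analysis

FZOO centers $g_t$ at $l_0$ but centers $\sigma_t$ at the mean of the $l_i$. Its step is therefore undefined with positive probability, for example when all the $u_i$ coincide. We analyze the update that uses one baseline in both places:

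$$\theta_{t+1}=\theta_t-\eta\,\frac{U^\top Pr}{\|Pr\|},\qquad P\in\{I,P_0\}.\tag{2}$$

The choice $P=I$ keeps FZOO's direction, and $P=P_0$ keeps its normalizer. Neither needs extra forward passes. Mini-batches and perturbations are drawn independently at each step.

**Assumption 3.7 (Bounded variance).** For all $\theta$, $\mathbb E\|\nabla L(\theta;\mathcal B)-\nabla L(\theta)\|^2\le\mathcal V^2$.

**Theorem 3.8 (Convergence for fixed $N$).** *Let Assumption 3.7 hold. Take $P=I$ with any $N$, or $P=P_0$ with $N\ge6$, and let $k=\operatorname{rank}P$. Suppose $\Delta=L(\theta_1)-\inf L\in(0,\infty)$, and set $\eta^2=2\Delta/(\mathcal L(d+N\sqrt d)T)$. Then (2) satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla L(\theta_t)\|\le\frac1{\kappa_k}\left(\sqrt{\frac{2\mathcal L\Delta(d+N\sqrt d)}T}+2\sqrt k\,\mathcal V+\sqrt N\,\mathcal L\epsilon d\right).$$

Here $N$ need not grow with $T$. On a linear loss, one step decreases the loss by exactly $\eta\|PUx\|$, so $\kappa_k$ is the sharp one-step descent coefficient.

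## 4 Numerical Values

We report no training experiments. The table evaluates the closed-form constants.

| $N$ | 1 | 2 | 3 | **4** | 5 | 8 |
|---|---|---|---|---|---|---|
| $b_N$ | 0.7071 | 1.2071 | 1.5865 | **1.8927** | 2.1522 | 2.7754 |
| $\gamma_N$ | 0.7979 | 1.2533 | 1.5958 | **1.8800** | 2.1277 | 2.7416 |
| $\lim_d A_{N,d}/A^*_{N,d}$ | 0.886 | 0.963 | 0.994 | **1** | 1 | 1 |

At $N=8$, the constant in Proposition 3.4 is $0.9650$.

## 5 Conclusion

With four or more perturbations, FZOO's inexpensive signs lose nothing in worst-case alignment, to leading order in the dimension. With fewer they lose a fixed fraction, which we determine exactly. Two cases remain open: general projections of rank four, and the sharp constant for $\mathbb E\sigma_t$ when $N=3,4,5$.

## A Detailed Analysis

### A.1 Properties of Rademacher Sums

In Sections A.1–A.4, $t$ is an integration variable and $Z$ is standard normal. Let $d\mu(t)=(2\pi)^{-1/2}t^{-3/2}dt$ on $(0,\infty)$, so that

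$$|\rho|=\int(1-e^{-t\rho^2/2})\,d\mu(t).\tag{3}$$

For $s\ge1$ define

$$\psi_s(t)=\mathbb E\big|\cos(\sqrt{t/s}\,Z)\big|^s,\qquad \psi_\infty(t)=(1+t)^{-1/2},\qquad F_k(s)=\int(1-\psi_s^k)\,d\mu.$$

The integral is finite because $1-\psi_s(t)\le t/2$. Since $\psi_2(t)=(1+e^{-t})/2$, identity (3) gives $F_k(2)=b_k$. It also gives $F_k(\infty)=\gamma_k$.

**Lemma A.1.** *In the setting of Theorem 3.3, discard zero vectors and put $a_j=\|v_j\|^2\in(0,1]$. Then $\sum_ja_j=k$ and*

$$\mathbb E\Big\|\sum_j\xi_jv_j\Big\|\ge\sum_j\frac{a_j}k\,F_k(1/a_j).$$

*Proof.* Let $\mathbf Z$ be standard Gaussian in $\mathbb R^k$. We use the geometric Brascamp–Lieb inequality [3, 12] in its Gaussian form: if unit vectors $w_j$ and positive numbers $a_j$ satisfy $\sum_ja_jw_jw_j^\top=I$, then for all measurable $f_j\ge0$,

$$\mathbb E\prod_jf_j(\langle w_j,\mathbf Z\rangle)^{a_j}\le\prod_j(\mathbb Ef_j(Z))^{a_j}.$$

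Take $w_j=v_j/\sqrt{a_j}$ and $f_j(z)=|\cos(\sqrt{ta_j}\,z)|^{1/a_j}$. For $X=\sum_j\xi_jv_j$ we obtain

$$\mathbb Ee^{-t\|X\|^2/2}=\mathbb E\prod_j\cos(\sqrt t\langle v_j,\mathbf Z\rangle)\le\prod_j\psi_{1/a_j}(t)^{a_j}\le\sum_j\frac{a_j}k\psi_{1/a_j}(t)^k,$$

where the last step is the AM–GM inequality. Now apply (3). ∎

### A.2 Properties of $F_k$

Write $W_s=\int_0^\pi|\cos y|^sdy=\sqrt\pi\,\Gamma(\frac{s+1}2)/\Gamma(\frac s2+1)$.

**Lemma A.2 (Increasing the rank).** *Let $s\ge1$. If $F_k(s)\ge\gamma_k$, then $F_l(s)\ge\gamma_l$ for all $l\ge k$.*

*Proof.* First, $\psi_s$ is nonincreasing. Indeed, the derivative of $|\cos|^s$ is odd about both $0$ and $\pi/2$, and is nonpositive between them. Under the heat flow it stays nonpositive there, by the maximum principle with zero boundary values. Hence the heat flow of $|\cos|^s$ always has a maximum at $0$, and its value at $0$ cannot increase.

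Next, let $K(y)=\int_0^y(|\cos z|^s-e^{-sz^2/2})\,dz$. The integrand is negative on $(0,\pi/2]$ and increasing on $[\pi/2,\pi]$. For $y\ge\pi$,

$$K(y)\ge W_s-\sqrt{\pi/(2s)}>0,$$

because $W_s^2\ge W_sW_{s+1}=2\pi/(s+1)$. So $K$ changes sign exactly once on $(0,\infty)$, from negative to positive, at some $y_0$.

Put $\tau=t/s$. Integration by parts shows that $\psi_s(t)-\psi_\infty(t)$ has the sign of

$$\int_0^\infty K(y)\,y\,e^{(y_0^2-y^2)/(2\tau)}dy.$$

This expression increases from $-\infty$ to $+\infty$ with $\tau$. Thus the two functions cross once, at some $t_*$, with a common value $c>0$. We have $c\le\psi_s\le\psi_\infty$ before $t_*$, and $\psi_\infty\le\psi_s\le c$ after it. In both cases,

$$\psi_\infty^l-\psi_s^l=\int_{\psi_s}^{\psi_\infty}lz^{l-1}dz\ge\frac lk\,c^{l-k}(\psi_\infty^k-\psi_s^k).$$

Integrating against $\mu$ finishes the proof. ∎

We now separate the two effects described in Section 3.2.1. Let

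$$I_s(t)=\mathbb E\big[\cos^s(\sqrt{t/s}\,Z);\ \sqrt{t/s}\,|Z|<\pi/2\big],$$

$$G_k(s)=\int(\psi_\infty^k-I_s^k)\,d\mu,\qquad R_k(s)=\int(\psi_s^k-I_s^k)\,d\mu.$$

Both integrals are nonnegative, and $F_k(s)-\gamma_k=G_k(s)-R_k(s)$. Set $\beta=1.36$. Maximizing at $z=1/2$ gives

$$(1-z)e^{2z}\le e/2<\beta\qquad(0\le z\le1).\tag{4}$$

**Lemma A.3 (The gain near the origin).** *For $s\ge2$,*

$$G_k(s)\ge(2/s)^\beta G_k(2),\qquad G_k(2)\le\frac{\beta\gamma_k}{8(k+2)}.$$

*Proof.* Let $h(y)=-\log\cos y-y^2/2$ on $[0,\pi/2)$, and $h=\infty$ on $[\pi/2,\infty)$. Put $p_j=(j-\frac12)\pi$ for $j\ge1$, so that $\sum p_j^{-2}=\frac12$ and $\sum p_j^{-4}=\frac16$. For $y<\pi/2$, the product formula for the cosine gives

$$h(y)=\sum_j\ell(z_j),\qquad z_j=y^2/p_j^2,\qquad \ell(z)=-\log(1-z)-z.$$

On $[0,1)$ we have

$$2(z\ell'-\ell)\le\beta(e^{2\ell}-1),\qquad 1-e^{-2\ell}\le\beta z^2.\tag{5}$$

Indeed, both are equalities at $0$, and after differentiation each reduces to (4).

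Sum the first inequality over $j$ and use the superadditivity of $e^z-1$. This gives $2(\frac y2h'-h)\le\beta(e^{2h}-1)$. By convexity of the exponential,

$$s\big(\tfrac y2h'-h\big)\le\beta(e^{sh}-1)\qquad(s\ge2).$$

Fix $\rho>0$ and let $q_\rho(s)=1-e^{-sh(\rho/\sqrt s)}$. The last inequality says that $sq_\rho'\ge-\beta q_\rho$ when $\rho/\sqrt s<\pi/2$. Elsewhere $q_\rho=1$, and $q_\rho$ is continuous. Hence $q_\rho(s)\ge\lambda q_\rho(2)$, where $\lambda=(2/s)^\beta$.

With $\rho=\sqrt t|Z|$ we have $\psi_\infty-I_s=\mathbb E[e^{-\rho^2/2}q_\rho(s)]$. Therefore $I_s\le\lambda I_2+(1-\lambda)\psi_\infty$, and convexity of the $k$-th power proves the first claim.

Summing the second inequality in (5) gives $1-e^{-2h(y)}\le\beta y^4/6$. This also holds for $y\ge\pi/2$, where the right side exceeds $1$. Consequently $\psi_\infty-I_2\le\frac\beta8t^2(1+t)^{-5/2}$. Since $\psi_\infty^k-I_2^k\le k\psi_\infty^{k-1}(\psi_\infty-I_2)$,

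$$G_k(2)\le\frac{k\beta}{8\sqrt{2\pi}}\int_0^\infty t^{1/2}(1+t)^{-(k+4)/2}dt=\frac{\beta\gamma_k}{8(k+2)}.\qquad∎$$

**Lemma A.4 (The cost of the returns).** *Let $\nu_2=1$, $\nu_3=1.21$ and $\nu_4=\beta$. For $k\in\{2,3,4\}$ and $s\ge2$,*

$$R_k(s)\le(2/s)^{\nu_k}R_k(2).$$

*Proof.* Substituting $t=s\tau$ gives

$$R_k(s)=s^{-1/2}\int\!\!\int_{\|y\|_\infty>\pi/2}\ \prod_{i=1}^k|\cos y_i|^s\,\frac{e^{-\|y\|^2/(2\tau)}}{(2\pi\tau)^{k/2}}\,dy\,d\mu(\tau).$$

Normalize this finite measure to a probability law for $(y,\tau)$, with expectation $\mathbb E_s$. Differentiation gives

$$-\frac{sR_k'(s)}{R_k(s)}=\frac12+s\sum_{i=1}^k\mathbb E_s[-\log|\cos y_i|].\tag{6}$$

Given $y$, the variable $1/\tau$ has a Gamma law with shape $(k+1)/2$ and rate $\|y\|^2/2$. Since $\|y\|>\pi/2$,

$$\mathbb E_s[1/\tau]\le4(k+1)/\pi^2.\tag{7}$$

Now condition instead on $\tau$ and on the point $\pi n\in\pi\mathbb Z^k$ nearest to $y$. The variable $z=|y_i-\pi n_i|$ has density on $(0,\pi/2)$ proportional to

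$$\cos^s(z)\,e^{-z^2/(2\tau)}\cosh(\pi n_iz/\tau).$$

The ratio of this function to $\cos^{s+1/\tau}z$ is increasing, because $h$ is increasing. Since $-\log\cos z$ is also increasing, its conditional mean is at least $m(s+1/\tau)$, where

$$m(p)=-\frac d{dp}\log W_p=\int_0^\infty\frac{e^{-(2p+1)v}}{\cosh v}\,dv.$$

The second equality is the standard integral formula for a difference of digamma values.

The function $m$ is convex and decreasing. From $1/\cosh v\ge1-v^2/2$ we get $m(p)\ge(2p+1)^{-1}-(2p+1)^{-3}$. Jensen's inequality, (6) and (7) now give

$$-\frac{sR_k'(s)}{R_k(s)}\ge\frac12+\frac{ks}w\Big(1-\frac1{w^2}\Big),\qquad w=2s+1+\frac{8(k+1)}{\pi^2}.$$

The right side increases with $s$. At $s=2$ it exceeds $1.028$, $1.217$ and $1.372$ for $k=2,3,4$ respectively. Integrating in $s$ proves the lemma. ∎

**Lemma A.5 (Small coefficients).** *For $k\ge2$ and $s\ge2$, we have $F_k(s)\ge\kappa_k$. Moreover, $\kappa_k=\gamma_k$ for all $k\ge4$.*

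*Proof.* Put $z=2/s\in(0,1]$. For $k=4$, Lemmas A.3 and A.4 give

$$F_4(s)-\gamma_4\ge z^\beta(b_4-\gamma_4)>0.$$

Lemma A.2 extends $F_k(s)\ge\gamma_k$ to every $k\ge4$. Taking $s=2$ shows that $b_k\ge\gamma_k$ for these $k$.

For $k=2,3$, write $G=G_k(2)$ and $R=R_k(2)$. Lemma A.3 gives $G<0.055$. The difference $R-G=\gamma_k-b_k$ exceeds $0.046$ for $k=2$ and $0.009$ for $k=3$. In both cases $\nu_k(R-G)\ge(\beta-\nu_k)G$, that is, $\nu_kR\ge\beta G$. Thus $Rz^{\nu_k}-Gz^\beta$ is nondecreasing on $(0,1]$, and

$$\gamma_k-F_k(s)\le Rz^{\nu_k}-Gz^\beta\le R-G=\gamma_k-b_k.\qquad∎$$

**Lemma A.6 (Large coefficients).** *For $k\ge5$ and $1\le s\le2$, we have $F_k(s)\ge\gamma_k$.*

*Proof.* By Lemma A.2 it suffices to take $k=5$. Let $H(s)=\sqrt s\,F_5(s)$ and $D(s)=H(s)-\gamma_5\sqrt s$, where $\gamma_5=2.12769\ldots$. We bound $D$ at four points and interpolate.

*The points $2$, $4$ and $6$.* We have $H(2)=\sqrt2\,b_5=3.04366\ldots$. Since $\psi_4(t)=(3+4e^{-t/2}+e^{-2t})/8$, identity (3) gives

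$$H(4)=\frac2{8^5}\sum_{j=0}^{20}c_j\sqrt j=4.28956\ldots,\qquad\text{where }\sum_jc_jz^j=(3+4z+z^4)^5.$$

Using Lemma A.5 at $s=6$, we obtain

$$D(2)>0.0346,\qquad D(4)<0.0342,\qquad D(6)\ge0.$$

*The point $1$.* By (3), $\sqrt5-H(1)=\int(\psi_1^5-e^{-5t/2})\,d\mu$. The Fourier series of $|\cos|$ gives the alternating series

$$\psi_1(t)=\frac2\pi+\frac4\pi\sum_{n\ge1}\frac{(-1)^{n+1}e^{-2n^2t}}{4n^2-1}\le\frac2\pi\Big(1+\frac23e^{-2t}\Big).$$

Define

$$J(c)=\int_{1/2}^\infty e^{-ct}d\mu=\frac2{\sqrt\pi}e^{-c/2}-\sqrt{2c}\,\operatorname{erfc}\sqrt{c/2}.$$

For $c=0,2,4,6,8,10$, its values are below $1.1284$, $0.1006$, $0.0241$, $0.0067$, $0.0020$ and $0.0007$ respectively. Also $J(5/2)>0.0687$. The contribution of $t\ge1/2$ is therefore at most

$$\Big(\frac2\pi\Big)^5\sum_{j=0}^5\binom5j\Big(\frac23\Big)^jJ(2j)-J(5/2)<0.098.$$

For $t\le1/2$, write $\psi_1(t)=e^{-t/2}+\zeta(t)$. Since $|\cos y|-\cos y\le2(|y|-\pi/2)_+$,

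$$0\le\zeta(t)\le4\sqrt t\;\mathbb E\Big(Z-\frac\pi{2\sqrt t}\Big)_+.$$

In particular $\zeta(1/4)<0.0006$. As $\psi_1$ is nonincreasing, $\psi_1(t)^4<0.61$ for $t\ge1/4$. Put $z=\pi/(2\sqrt{t_0})$, and let $\varphi$ be the normal density. A change of variables gives

$$\int_0^{t_0}\zeta\,d\mu\le\frac{4\,\mathbb E(Z-z)_+^2}{\sqrt{2\pi}\,z}=\frac{4\big[(1+z^2)\mathbb P(Z>z)-z\varphi(z)\big]}{\sqrt{2\pi}\,z}.$$

This is below $0.0001$ for $t_0=1/4$ and below $0.0022$ for $t_0=1/2$. Since $\psi_1^5-e^{-5t/2}\le5\psi_1^4\zeta$, the contribution of $t\le1/2$ is at most $5(0.0001+0.61\cdot0.0022)<0.0073$. Finally $\sqrt5-\gamma_5>0.1083$, so $D(1)>0.003$.

*Interpolation.* With independent standard normals $Z_i$, we have

$$H(s)=\int\mathbb E(1-C_\tau^s)\,d\mu(\tau),\qquad C_\tau=\prod_{i=1}^5|\cos(\sqrt\tau Z_i)|.$$

Hence all fourth divided differences of $H$ are nonpositive. The function $f(s)=-\sqrt s$ has a negative fifth derivative, so its fourth divided differences decrease in each node. For $1<s<2$ this gives

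$$D[s,1,2,4,6]\le\gamma_5\,f[1,1,2,4,6]<0.00209\,\gamma_5<0.00445.$$

Put $z=s-1\in(0,1)$. Lagrange interpolation with remainder reads

$$\frac{D(s)}{(2-s)(4-s)(6-s)}=\frac{D(1)}{15}+z\left(\frac{D(2)}{8(1-z)}-\frac{D(4)}{12(3-z)}+\frac{D(6)}{40(5-z)}-D[s,1,2,4,6]\right).$$

Using $3-z\ge3(1-z)$ and $1/(1-z)\ge1+z$, the right side is at least

$$0.0002+z\big(0.00337(1+z)-0.00445\big)=0.0002-0.00108z+0.00337z^2.$$

This quadratic has a negative discriminant, so $D(s)>0$. ∎

### A.3 Proof of Theorem 3.3 and Proposition 3.4

Part (a) follows from Lemmas A.1, A.5 and A.6. Part (b) follows from Lemmas A.1 and A.5 when $k\ge2$, and from Szarek's inequality, stated in Section 2, when $k=1$.

For a unit vector $x$ and an orthogonal projection $P$ on $\mathbb R^N$, we have $PUx=\sum_{i,j}U_{ij}\,x_jPe_i$. The outer products of the vectors $x_jPe_i$ sum to the identity on the range of $P$. Part (a) and homogeneity therefore give

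$$\mathbb E\|PUx\|\ge\gamma_k\|x\|\qquad\text{if }k=\operatorname{rank}P\ge5.\tag{8}$$

Taking $P=P_0$ and using (1) proves the bound in Proposition 3.4.

For $x=d^{-1/2}(1,\dots,1)$ and $P$ of any rank $k$, the central limit theorem and the bounded second moments give $\mathbb E\|PUx\|\to\gamma_k$. Linear losses thus show that the constant is sharp. ∎

### A.4 Proof of Theorem 3.2

The table and Lemma A.5 identify $\kappa_N$. The vector $(1,1,0,\dots,0)/\sqrt2$ gives $b_N$, and flat vectors approach $\gamma_N$, so only the inequality remains. The case $N=1$ is Szarek's inequality, and $N\ge5$ is (8).

Let $N\in\{2,3,4\}$, $\|x\|=1$ and $a=x_1^2=\max_jx_j^2$.

**Case 1: $a\le1/2$.** Apply Theorem 3.3(b) to the vectors $x_je_i$.

**Case 2: $a\ge1/\sqrt2$.** We use a quadratic majorant, as in Bennett [6]. The variable $S=\langle u_1,x\rangle^2$ has mean $1$ and second moment $3-2\sum_jx_j^4\le2$.

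Let $p$ be the quadratic that agrees with $f(z)=e^{-tz/2}$ at $0$ and is tangent to it at $2$. Since $f'''<0<f''$, we have $f\le p$ on $[0,\infty)$, and the leading coefficient of $p$ is positive. The uniform law on $\{0,2\}$ has mean $1$ and second moment $2$. Hence

$$\mathbb Ef(S)\le\mathbb Ep(S)\le\tfrac12\big(p(0)+p(2)\big)=\psi_2(t).$$

Independence of the rows and (3) give $\mathbb E\|Ux\|\ge b_N\ge\kappa_N$.

**Case 3: $1/2<a<1/\sqrt2$.** Put $\delta=2a-1<\sqrt2-1$. Split $Ux=X+Y$, where $X=x_1Ue_1$, and let $X',Y'$ be independent copies. In each of $X+X'$ and $Y+Y'$, every coefficient appears twice. Case 1 therefore gives

$$\mathbb E\|X+X'\|+\mathbb E\|Y+Y'\|\ge\kappa_N\Sigma,\qquad \Sigma=\sqrt{1+\delta}+\sqrt{1-\delta}.$$

In our range of $\delta$,

$$2-\Sigma=\frac{2\delta^2}{(1+\sqrt{1-\delta^2})(2+\Sigma)}\le\frac{2\delta^2}{1.9\cdot3.9}<0.27\,\delta^2.$$

Since $\kappa_N\le2$, it suffices to prove

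$$\mathcal E:=2\,\mathbb E\|X+Y\|-\mathbb E\|X+X'\|-\mathbb E\|Y+Y'\|\ge0.54\,\delta^2.\tag{9}$$

Let $\omega$ be uniform on the unit sphere of $\mathbb R^N$. Then $\|v\|=C_N\mathbb E_\omega|\langle v,\omega\rangle|$, with $C_2=\pi/2$, $C_3=2$ and $C_4=3\pi/4$. Define

$$Q_\omega(z)=\mathbb P(\langle X,\omega\rangle>z)-\mathbb P(\langle Y,\omega\rangle>z).$$

Apply the identity $|p-q|=\int_{\mathbb R}(\mathbf 1_{p>z}-\mathbf 1_{q>z})^2dz$ to each projection. Since $X$ and $Y$ are independent and symmetric, this gives

$$\mathcal E=4C_N\,\mathbb E_\omega\int_0^\infty Q_\omega(z)^2dz.$$

For fixed $\omega$, we have $|\langle X,\omega\rangle|\le M:=\sqrt a\,\|\omega\|_1$. Hence

$$4\int_0^MzQ_\omega(z)\,dz=\mathbb E\langle X,\omega\rangle^2-\mathbb E\min(\langle Y,\omega\rangle^2,M^2)\ge a-(1-a)=\delta.$$

By the Cauchy–Schwarz inequality, $\int_0^MQ_\omega^2\ge3\delta^2/(16M^3)$. Since $\mathbb E\|\omega\|_1=N/C_N$, Jensen's inequality gives

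$$\mathcal E\ge\frac{3C_N^4}{4N^3a^{3/2}}\,\delta^2\ge0.6\,\delta^2.$$

The last step uses $a^{3/2}<0.6$ and $C_N^4/N^3>0.48$ for $N=2,3,4$. This proves (9). ∎

### A.5 Proof of Theorem 3.6

*The minimax value.* Draw $x\sim\mathcal N(0,I_d)$ and fix the internal randomness of the rule. After orthogonalizing, and supplying extra information if necessary, we may assume that the rule observes $x$ along $N$ adaptively chosen orthonormal directions.

Successive Gaussian conditioning shows that the observations are independent standard normals. Given them, $x=x_\parallel+x_\perp$, where $x_\parallel$ is known and $x_\perp$ is standard Gaussian on the complementary subspace. By symmetry of $x_\perp$, every output has expected cosine at most $\mathbb E(\|x_\parallel\|/\|x\|)$.

The norms of the two parts are independent $\chi_N$ and $\chi_{d-N}$ variables. The ratio is therefore independent of $\|x\|$ and has mean $\gamma_N/\gamma_d$. Projecting onto a uniformly random $N$-dimensional subspace, as in [11], attains this value for every $x$.

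*The FZOO estimate.* Let $\Xi=\|UU^\top-dI\|_F$, so that $\mathbb E\,\Xi^2=N(N-1)d$. For every unit vector $w\in\mathbb R^N$,

$$\big|\|U^\top w\|^2-d\big|\le\Xi.\tag{10}$$

Let $\Pi$ be the projection onto the row space of $U$. Its mean commutes with all signed permutation matrices, so it is a multiple of the identity. Its trace is at most $N$. For $\hat x=x/\|x\|$ we thus have $\mathbb E\|\Pi\hat x\|^2\le N/d$.

Put $w=r/\|r\|$. Then $\langle U\hat x,w\rangle=\|U^\top w\|\cos(g_t,x)$ and $|\cos(g_t,x)|\le\|\Pi\hat x\|$. By (10) and the Cauchy–Schwarz inequality,

$$\mathbb E\big|\sqrt d\cos(g_t,x)-\langle U\hat x,w\rangle\big|\le\frac{\mathbb E[\Xi\,\|\Pi\hat x\|]}{\sqrt d}\le\frac{N^{3/2}}{\sqrt d}.\tag{11}$$

For any vectors $p$ and $q$, the triangle inequality gives

$$\Big\langle p,\frac{p+q}{\|p+q\|}\Big\rangle\ge\|p\|-2\|q\|.\tag{12}$$

Take $p=Ux$ and $q=\alpha$. Together with (1), (11) and Theorem 3.2, this proves the stated lower bound.

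For linear losses, $\langle U\hat x,w\rangle=\|U\hat x\|$. Thus (11) and the sharpness in Theorem 3.2 give $\sqrt d\,A_{N,d}\to\kappa_N$. Since $\gamma_d/\sqrt d\to1$, the limit follows. ∎

### A.6 Proof of Theorem 3.8

We follow the usual descent argument for normalized methods; see, for example, [4]. Write $\bar x=\nabla L(\theta_t)$ and $w=Pr/\|Pr\|$. By (1) and (12),

$$\langle\bar x,U^\top w\rangle=\langle PU\bar x,w\rangle\ge\|PU\bar x\|-2\|PU(x-\bar x)\|-\sqrt N\,\mathcal L\epsilon d.$$

Condition on $\theta_t$. By Theorem 3.2 or (8), the first term has mean at least $\kappa_k\|\bar x\|$. Assumption 3.7 gives $\mathbb E\|PU(x-\bar x)\|^2\le k\mathcal V^2$, and (10) gives $\mathbb E\|U^\top w\|^2\le d+N\sqrt d$. By smoothness,

$$\mathbb E[L(\theta_{t+1})\mid\theta_t]\le L(\theta_t)-\eta\kappa_k\|\bar x\|+\eta\big(2\sqrt k\,\mathcal V+\sqrt N\,\mathcal L\epsilon d\big)+\frac{\mathcal L\eta^2}2(d+N\sqrt d).$$

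Take expectations, sum over $t$ and divide by $\eta\kappa_kT$. Substituting the stated $\eta$ gives the result. ∎
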